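\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Doubly logarithmic smoothed iteration bounds for the Newton-Shamanskii method on stiff quasi-birth-death problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary analysis of a quasi-birth-death process with $n$ phases rests on the minimal nonnegative solution of a quadratic matrix equation. When the transition rates differ by a large factor $r$, logarithmic reduction and cyclic reduction can need about $\log_2 r$ steps. We prove that Newton's method typically depends exponentially less on $r$. Take any process whose phases communicate and whose level is not determined by its phase, and multiply its rates by independent uniform factors from $[1,1+\sigma]$, where $0<\sigma\le1$. With probability at least $1-\delta$, Newton's method, started at zero and run in exact arithmetic, solves the perturbed equation to accuracy $\eps$ within
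\[
(n-1)\log_2\log_2 r+\log_2\log_2(1/\eps)+O\bigl(n\log_2(2n/(\sigma\delta))\bigr)
\]
steps. Both leading terms are sharp. For the Newton-Shamanskii method with $m$ solves per factorization, they are divided by $\log_2(m+1)$, which is also sharp. The upper bounds follow from a deterministic estimate in terms of the number of time scales and the relative drift on each scale.

\vspace{2mm}\noindent\textbf{Keywords}: quadratic matrix equation, quasi-birth-death problems, Newton-Shamanskii method, smoothed analysis, multiple time scales, Strahler number.
\end{abstract}

\section{Introduction}

Inequalities between matrices are understood entrywise. We write $e$ for the column of ones, $\|\cdot\|$ for the infinity norm and $\log$ for the logarithm to base two. The letter $c$ denotes absolute positive constants. All iterations are run in exact arithmetic.

Our subject is the quadratic matrix equation (QME)
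\begin{equation}\label{qme}
\Q(X)=AX^2+BX+C=0 .
\end{equation}
Here $A,B,C\in\mathbb{R}^{n\times n}$, the matrices $A$, $C$ and the off-diagonal part of $B$ are nonnegative, $A+B+C$ is irreducible, and $(A+B+C)e=0$.

The equation describes a quasi-birth-death process (QBD), whose state is an integer level together with one of $n$ phases \cite{BLM}. The positive entries of $A$, $B$ and $C$ are the \emph{rates} of the transitions that change the level by $+1$, $0$ and $-1$. Discrete time is the case $B+I\ge0$. One wants the minimal nonnegative solution $S$. Its entry $S_{ij}$ is the probability that the process, started at level $0$ in phase $i$, reaches level $-1$ and first does so in phase $j$.

We assume throughout that some closed walk through the phases changes the level; otherwise the level is just a function of the phase. We let $r\ge4$ be an upper bound for the ratio of the largest rate to the smallest. Models with rare failures or slowly changing traffic have a very large $r$, and we call them stiff.

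The standard solvers are logarithmic reduction \cite{LR} and cyclic reduction \cite{BM}, often with a shift \cite{HMR}. Newton's method converges monotonically and, away from null recurrence, quadratically \cite{Lat}, but each step requires the solution of a Sylvester-type equation. Guo \cite{Guo} lowered this cost by using one factorization for several steps, as in Shamanskii's method \cite{Sha}. He proved monotone convergence in the positive recurrent case, without a rate, and left open how many steps should share a factorization.

Quadratic convergence does not say how long it takes to get close to $S$. Esparza, Kiefer and Luttenberger \cite{EKL} bounded this initial period for Newton's method on strongly connected positive polynomial systems. For QBDs, Etessami, Wojtczak and Yannakakis \cite{EWY} proved that a decomposed Newton method needs polynomially many steps in the bit length of the input and in $\log(1/\eps)$. Stewart, Etessami and Yannakakis \cite{SEY} extended this to rounded arithmetic. These bounds grow at least linearly in $\log r$, so they give no reason to prefer Newton's method to the reduction methods on stiff problems.

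In this paper we show that there is such a reason. We use the smoothed analysis of Spielman and Teng \cite{ST}, with relative perturbations. Each rate is multiplied by an independent uniform factor from $[1,1+\sigma]$, where $0<\sigma\le1$. This preserves the zero pattern and all orders of magnitude, so a stiff problem stays stiff. Theorem~\ref{thm:smooth} shows that, with probability at least $1-\delta$, the Newton-Shamanskii method with $X_0=0$ and $m$ solves per factorization solves the perturbed equation to accuracy $\eps\le1/2$ within
\begin{equation}\label{headline}
\frac{(n-1)\log\log r+\log\log(1/\eps)+c\,n\log\frac{2n}{\sigma\delta}}{\log(m+1)}+n+2
\end{equation}
factorizations. Newton's method is the case $m=1$. The process may be positive recurrent or transient.

Theorem~\ref{thm:lower} gives QBDs on which both doubly logarithmic terms are needed for every such perturbation, when $\eps\le10^{-3}$. On the same QBDs, logarithmic and cyclic reduction need at least $\log(r/(16n))$ steps. For fixed $n$ and $\eps$ the gap is therefore exponential. Behind \eqref{headline} is a deterministic bound, Theorem~\ref{thm:det}, in which the factor $n$ is replaced by the number of time scales. It gives a doubly logarithmic count whenever no time scale is nearly null recurrent.

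Several of our tools are known. Newton iterates are sums over derivation trees of bounded Strahler number \cite{NPA,LS}, and Lemma~\ref{lem:expand} adapts this fact to frozen derivatives. The martingale of Lemma~\ref{lem:marks} is classical; Br\'azdil, Kiefer and Ku\v{c}era \cite{BKK} used it for QBDs, with bounds that depend on the smallest rate. Nested families of subchains go back to Freidlin and Wentzell \cite{FW}. The new step is to count, on each time scale, only the rare transitions in a first passage path. Their number has a bound that involves a relative drift but not $r$, and these numbers control the Strahler number.

Section 2 states the iteration. Section 3 proves the upper and lower bounds. Section 4 compares the method with the reduction methods on examples, and Section 5 concludes.

\section{Newton-Shamanskii Method}

The derivative of $\Q$ at $Y$ is $\Q'_Y(Z)=AZY+(AY+B)Z$. An equation $\Q'_Y(Z)=E$ is solved by a QZ and Schur factorization of its coefficients, followed by a much cheaper back substitution \cite{GLAM}. A \emph{schedule} is a sequence of integers $m_0,m_1,\dots$ with $1\le m_k\le m$. It says how often each factorization is used; in the notation of \cite{Guo}, $m_k=n_k+1$.

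\medskip
\noindent\textbf{Newton-Shamanskii algorithm.} Put $X_0=0$. For $k=0,1,\dots$, put $X_{k,0}=X_k$ and
\begin{align}
X_{k,s}&=X_{k,s-1}-(\Q'_{X_k})^{-1}\Q(X_{k,s-1}),\qquad s=1,\dots,m_k,\label{ns}\\
X_{k+1}&=X_{k,m_k}.\notag
\end{align}

We measure progress by the accumulated order
\[
\omega_k=\prod_{j=0}^{k-1}(m_j+1),\qquad \omega_0=1 .
\]
For Newton's method, $\omega_k=2^k$. We also number all iterates consecutively, by putting $t_k=m_0+\dots+m_{k-1}$ and $Z_{t_k+s}=X_{k,s}$.

Since $A+B+C$ is irreducible and $A+C\ne0$, the matrix $-B$ is a nonsingular M-matrix. Put
\[
U=(-B)^{-1}A,\qquad D=(-B)^{-1}C,\qquad \J_Y(Z)=UYZ+UZY .
\]
The matrices $U,D\ge0$ give the law of the next change of level and of the phase after it, and $U+D$ is stochastic. Equation \eqref{qme} becomes $X=D+UX^2$, and \eqref{ns} becomes
\begin{equation}\label{step}
Z_{t+1}=D+UZ_t^2+\J_{X_k}(Z_{t+1}-Z_t),\qquad t_k\le t<t_{k+1}.
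\end{equation}

\section{Convergence Analysis}

We first split the process into time scales. We then bound the number of rare transitions on each scale and turn these bounds into an error estimate.

\subsection{Preliminaries}

Let $\G$ be the directed multigraph on the phases with one arc for each rate. An arc $a$ has a tail $a^-$, a head $a^+$, a rate $q_a>0$ and a \emph{label} $\ell_a\in\{1,0,-1\}$, its change of level. There are at most $3n^2$ arcs, and every loop has label $\pm1$.

A \emph{descent} is a finite walk with label sum $-1$ whose proper initial segments have nonnegative label sums. If the process reaches level $-1$, its walk up to that moment is its \emph{first descent}.

The \emph{word} of a walk has a letter $\mathsf u$ for each label $1$ and a letter $\mathsf d$ for each label $-1$. The word of a descent is either $\mathsf d$ or, in a unique way, $\mathsf u w_1w_2$ with $w_1,w_2$ of the same kind. We call such words \emph{trees}: $\mathsf d$ is a leaf, and $\mathsf uw_1w_2$ has children $w_1$ and $w_2$. Disjoint subtrees of the word of a descent occupy disjoint segments of the walk, and these segments are again descents. Let $[w]$ be the matrix product obtained from a word $w$ by substituting $U$ and $D$ for its letters. Then $S=\sum[w]$, summed over all trees.

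A \emph{subchain} is a strongly connected subgraph $H$ of $\G$ with at least one arc. It defines a continuous time process that uses only the arcs of $H$, at their given rates. If $\pi$ is the stationary distribution of its phase, then its \emph{flows} and its \emph{drift} are
\[
f_a=\pi_{a^-}q_a\quad(a\in H),\qquad \mu=\sum_{a\in H}f_a\ell_a .
\]
They depend on $H$. The QBD is positive recurrent if the drift of $\G$ is negative, and transient if it is positive. We shall use the Markov chain tree theorem \cite[Chapter 6]{FW}.

\begin{lemma}\label{lem:tree}
Let $\psi_i$ be the sum, over the spanning trees of $H$ directed towards $i$, of the product of their rates. Then $\pi_i=\psi_i/\sum_j\psi_j$.
\end{lemma}

Call $H$ \emph{flat} if all its directed cycles have label sum zero. In that case $\ell_a=h_{a^+}-h_{a^-}$ for some function $h$ on the phases. By our standing assumption, $\G$ is not flat. A subchain $H'\subseteq H$ is \emph{full} in $H$ if it has all the vertices of $H$ and is flat only if $H$ is. With the flows of $H$, put
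\[
\beta(H)=\max_{H'\text{ full in }H}\ \min_{a\in H'}f_a .
\]

A \emph{circulation} is a real function on the arcs of $H$ whose inflow equals its outflow at each vertex; $f$ is an example. For a real function $g$ on the arcs, define the seminorm
\[
V(g)=\max\Bigl\{\sum_a\phi_ag_a:\ \phi\text{ a circulation},\ |\phi_a|\le f_a\text{ for all }a\Bigr\}.
\]
Clearly $|\sum f_ag_a|\le V(g)\le\sum f_a|g_a|$. If $H$ is not flat, it has a simple cycle with nonzero label sum and all flows at least $\beta(H)$, so $V(\ell)\ge\beta(H)$. We then define the \emph{relative drift}
\[
\gamma(H)=|\mu|/V(\ell)\in[0,1].
\]
For flat $H$ we put $\gamma(H)=1$.

To interpret this number, let $\phi$ attain $V(\ell)$ and consider the rates
\begin{equation}\label{tilt}
q_a(s)=q_a(1+s\phi_a/f_a),\qquad |s|<1 .
\end{equation}
Since $f+s\phi$ is a circulation, $\pi$ remains stationary, and the drift becomes $\mu+sV(\ell)$. So if $\gamma(H)<1$, a relative change of the rates by at most $\gamma(H)$ makes the drift of $H$ vanish.

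Let $\Lambda\ge1$. A \emph{$\Lambda$-hierarchy} is a rooted tree of subchains, with root $\G$, such that for each node $H$:
\begin{itemize}
\item[(i)] the children of $H$ are pairwise vertex-disjoint proper subchains of $H$;
\item[(ii)] the set $R_H$ of arcs of $H$ that lie in no child satisfies $\sum_{a\in R_H}f_a\le\Lambda\beta(H)$, with the flows of $H$.
\end{itemize}
We think of $R_H$ as the rare transitions of $H$. The \emph{depth} is the largest number of nodes on a branch; it counts the time scales. It is at most $3n^2$, and the nodes that contain a given phase lie on one branch.

\begin{lemma}\label{lem:hier}
For any rates there is a $9n^4$-hierarchy of depth at most $n$.
\end{lemma}

\begin{proof}
Given a node $H$, call an arc heavy if $f_a>\beta(H)$ and light otherwise. Take as children those strongly connected components of the heavy arcs that contain an arc. No full subchain consists of heavy arcs, so the children are proper.

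Let $a\in R_H$ be heavy. The set of vertices reachable from $a^+$ along heavy arcs does not contain $a^-$, and only light arcs leave it. Its inflow equals its outflow, so $f_a\le3n^2\beta(H)$. Summing over $R_H$ gives (ii).

If a child has all the vertices of $H$, then it is flat and $H$ is not, since otherwise it would be full. Subchains of flat subchains are flat, and flat subchains have at least two vertices. Thus the number of vertices decreases strictly along a branch with at most one exception, and if the exception occurs it never reaches one. The depth is therefore at most $n$.
\end{proof}

\subsection{Rare transitions in a descent}

The following estimate does not involve $r$. Arcs in a walk are counted with multiplicity.

\begin{lemma}\label{lem:marks}
Let $H$ be a subchain with $\gamma(H)\ge\gamma>0$. Let $R$ be a set of its arcs with $\sum_{a\in R}f_a\le\Lambda\beta(H)$, where $\Lambda\ge1$, and put
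\[
K=2000\,n^3\Lambda/\gamma^2 .
\]
Run $H$ from any phase. For each integer $L\ge1$, each of the following events has probability at most $2^{-L}$:
\begin{itemize}
\item[(a)] (for $H$ not flat) some initial segment of the walk has at least $KL$ arcs from $R$ and a label sum $y$ with $\sgn(\mu)y\le1$;
\item[(b)] some initial segment is a descent with at least $KL$ arcs from $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta=\beta(H)$ and $\Theta=n/\beta$. Let $J_t$ be the phase at time $t$, let $N_a(t)$ count the traversals of $a$ in $[0,t]$, and let $\zeta_j$ be the hitting time of phase $j$.

\emph{Step 1: hitting times.} For a function $g$ on the arcs, put $F_t=\sum_ag_aN_a(t)$ and $\bar g=\sum_af_ag_a$. By irreducibility there is a solution $u$ of the Poisson equation
\[
\sum_{a:\,a^-=i}q_a\tilde g_a=\bar g\quad\text{for all }i,\qquad\text{where }\tilde g_a=g_a+u_{a^+}-u_{a^-}.
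\]
Then $M_t=F_t+u_{J_t}-u_{J_0}-\bar gt$ is a martingale, with $\E M_t^2=\sum_a\tilde g_a^2\,\E N_a(t)$. Optional stopping applies at all stopping times $\zeta$ of finite mean. Taking for $g$ the indicator of $a$ gives the familiar identity (compare \cite[Chapter 2]{AF})
\begin{equation}\label{cycle}
\E N_a(\zeta)=f_a\,\E\zeta\qquad\text{if }J_\zeta=J_0 .
\end{equation}

Let $c_{ij}=\E_i\zeta_j+\E_j\zeta_i$. For an arc $a$ from $i$ to $j\ne i$, start at $j$ and stop at the first traversal of $a$. Then \eqref{cycle} gives $c_{ij}\le1/f_a$. Any two phases are joined by a simple path with flows at least $\beta$, so $c_{ij}\le\Theta$ for all $i,j$ by the triangle inequality. Stopping at the first visit to $i$ after $\zeta_j$, or after $t$, we obtain
\begin{equation}\label{counts}
\E_iN_a(\zeta_j)\le f_ac_{ij},\qquad \E_iN_a(t)\le f_a(t+\Theta).
\end{equation}

\emph{Step 2: the flat case.} Let $\ell_a=h_{a^+}-h_{a^-}$, and let $j$ minimize $h$. The level is lowest in phase $j$, so an initial descent ends no later than $\zeta_j$. By \eqref{counts}, the number of arcs from $R$ up to time $\zeta_j$ has mean at most $\Lambda n$, from any initial phase. It reaches $\lceil2\Lambda n\rceil\le K$ with probability at most $1/2$. The strong Markov property gives (b).

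From now on $H$ is not flat. Event (b) is contained in event (a), so it suffices to treat (a).

\emph{Step 3: the variance.} Put
\[
W=\tfrac32V(\ell),\qquad \theta=\frac{|\mu|}{2\Lambda\beta},\qquad g=\sgn(\mu)\,\ell-\theta\,\mathbf 1_R .
\]
Since $\beta\le V(\ell)$ and $\gamma V(\ell)\le|\mu|\le V(\ell)$, we have
\begin{equation}\label{gbounds}
V(g)\le W,\qquad |g_a|\le W/\beta,\qquad \gamma W/3\le\bar g\le W .
\end{equation}
For $i\ne j$ put $\nu_a=\E_iN_a(\zeta_j)$. Optional stopping gives
\[
u_i-u_j=\sum_a\nu_ag_a-\bar g\,\E_i\zeta_j .
\]
Let $\Pi$ be a simple path from $i$ to $j$, and let $\tau\ge c_{ij}$ satisfy $\tau f_a\ge1$ on $\Pi$. Both $\nu$ and $\mathbf 1_\Pi$ are unit flows from $i$ to $j$ that lie between $0$ and $\tau f$. Their difference is a circulation bounded in absolute value by $\tau f$. Hence
\begin{equation}\label{poisson}
\Bigl|u_i-u_j-\sum_{a\in\Pi}g_a\Bigr|\le2W\tau .
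\end{equation}

Take first a path with flows at least $\beta$, and $\tau=\Theta$. This gives $|u_i-u_j|\le3W\Theta$, and so $|\tilde g_a|\le4W\Theta$ for every arc. Take next a single arc $a$ that is not a loop, and $\tau=1/f_a$. This gives $f_a|\tilde g_a|\le2W$. The same holds for a loop, because then $f_a|g_a|\le V(g)$. Therefore
\[
v:=\sum_af_a\tilde g_a^2\le24\,n^2W^2\Theta .
\]

\emph{Step 4: the tail.} Put $x=576\,n^2W\Theta/\gamma$. By \eqref{gbounds}, $x\ge8v/\bar g$ and $x\ge\bar g\Theta$. Put $s_j=(2^j-1)x/\bar g$. If $F_t\le-x-3W\Theta$ for some $t\in[s_{j-1},s_j]$, then $M_t\le-x-\bar gt\le-2^{j-1}x$. By Doob's inequality and \eqref{counts}, the probability that this happens for some $j\ge1$ is at most
\[
\sum_{j\ge1}\frac{v(s_j+\Theta)}{4^{j-1}x^2}\le\frac{4v}{\bar gx}\sum_{j\ge1}2^{-j}\le\frac12 .
\]
This holds for every initial phase, and the jumps of $F$ have size at most $W\Theta$. Put $x_1=580\,n^2W\Theta/\gamma\ge x+4W\Theta$. By the strong Markov property, $F$ ever falls to $-Lx_1$ or below with probability at most $2^{-L}$.

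Finally, $\theta\ge\gamma W/(3\Lambda\beta)$ and $W\Theta\ge1$, so $\theta K\ge666\,n^2W\Theta/\gamma\ge x_1+1$. At the end of a segment as in (a) we have $F\le1-\theta KL\le-Lx_1$.
\end{proof}

Counting all arcs gives a crude bound on the whole descent and on the inverse derivative. Only its double logarithm will enter the iteration count.

\begin{lemma}\label{lem:crude}
Let $\gamma(\G)\ge\gamma>0$, and put $T=2000\,n^4(3nr)^n/\gamma^2$ and $\kappa=9nT^2$.
\begin{itemize}
\item[(a)] From any phase, and for each integer $L\ge1$, there is a first descent with at least $TL$ arcs with probability at most $2^{-L}$.
\item[(b)] For $0\le Y\le S$, the map $I-\J_Y$ has a nonnegative inverse of norm at most $\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The total rate out of a phase is at most $3n\max q_a$. So the balance equations give $\pi_{a^+}\ge\pi_{a^-}/(3nr)$ for every arc, and $\min\pi_i\ge n^{-1}(3nr)^{1-n}$. It follows that $\sum_af_a\le n(3nr)^n\beta(\G)$. Apply Lemma~\ref{lem:marks} with $R$ the set of all arcs. Its part (b) proves (a). Its part (a) shows that, from any phase, the expected number of initial segments with $\sgn(\mu)y\le0$ is at most $2T+1\le3T$.

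Let $G_k$ be the sum of all products of factors $US$ and $U$ with exactly $k$ factors of the second kind. For $Z\ge0$,
\[
\sum_{j\ge0}\J_S^{\,j}(Z)=\sum_{k\ge0}G_kZS^k .
\]
Cutting a word at its last departures from the levels $0,\dots,k-1$ shows that $G_k=\sum[w]$, over the words that never go below level $0$ and end at level $k$.

If $\mu<0$, then $\sum_kG_ke\le3Te$ and $\|S^k\|\le1$. If $\mu>0$, then $G_ke\le3Te$, by the Markov property at the first visit to level $k$. In that case also $\sum_kS^ke\le3Te$, because this vector counts the nonpositive levels visited. In both cases $\sum_k\|G_k\|\,\|S^k\|\le\kappa$. The Neumann series of $\J_Y$ is dominated by that of $\J_S$, and (b) follows.
\end{proof}

\subsection{The iterates as sums over trees}

A positive integer $t$ lies in \emph{stage} $k$ if $t_{k-1}<t\le t_k$. Put
\[
s\oplus t=\begin{cases}\max(s,t)+1&\text{if $s$ and $t$ lie in the same stage},\\ \max(s,t)&\text{otherwise}.\end{cases}
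\]
This operation is nondecreasing in each argument. Define the \emph{rank} of a tree by
\[
\rk(\mathsf d)=1,\qquad \rk(\mathsf uw_1w_2)=\rk(w_1)\oplus\rk(w_2).
\]
For Newton's method this is the Strahler number. The stage of a tree, or of a descent, is the stage of its rank. If that stage is $k$, we call $\omega_k$ its \emph{order}.

\begin{lemma}\label{lem:expand}
If the drift of $\G$ is nonzero, the iteration is well defined and $Z_t=\sum_{\rk(w)\le t}[w]$. In particular $0\le Z_t\le Z_{t+1}\le S$, and
\begin{equation}\label{error}
\|S-X_k\|=\max_i\ \mathbb P_i(\text{there is a first descent, and its stage exceeds }k).
\end{equation}
\end{lemma}

\begin{proof}
Let $t_k\le t<t_{k+1}$. A tree has rank at most $t+1$ in exactly three disjoint cases: it is a leaf; both children have rank at most $t$; or one child has rank $t+1$ and the other has rank at most $t_k$. So the stated sums satisfy \eqref{step}. They lie between $0$ and $S$, and by Lemma~\ref{lem:crude}(b) each step of \eqref{step} has a unique solution. Induction on $t$ proves the formula, and taking row sums gives \eqref{error}.
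\end{proof}

\begin{lemma}\label{lem:cut}
Let $M,W\ge1$. Mark at most $M$ positions in a descent. Suppose that every segment that is a descent and contains no mark has order at most $W$. Then the whole descent has order at most $(m+1)MW$.
\end{lemma}

\begin{proof}
We claim that, for $1\le i\le m_{j-1}+1$, a tree of rank at least $t_{j-1}+i$ has $i$ disjoint subtrees of stage at least $j$. This is clear for $i=1$. For $i\ge2$, take a minimal subtree of rank at least $t_{j-1}+i$. It is not a leaf, and its children have smaller ranks than this. So one child has rank $t_{j-1}+i-1$, which lies in stage $j$, and the other child lies in the same stage. Induction applied to the first child proves the claim.

In particular, a tree of stage greater than $j$ has $m_{j-1}+1$ disjoint subtrees of stage at least $j$. By repetition, a tree of stage $k>s$ has $\omega_{k-1}/\omega_s$ disjoint subtrees of stage greater than $s$.

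Now let $k$ be the stage of the descent, and let $s$ be the largest index with $\omega_s\le W$. If $k\le s$, there is nothing to prove. Otherwise the segment of each of these subtrees contains a mark. Hence $\omega_{k-1}\le M\omega_s$, and $\omega_k\le(m+1)MW$.
\end{proof}

\subsection{Doubly logarithmic convergence}

We can now prove the deterministic bound.

\begin{theorem}\label{thm:det}
Suppose that $\G$ has a $\Lambda$-hierarchy of depth at most $d$ in which every node has relative drift at least $\gamma>0$. Let $0<\eps\le1/2$. For every schedule with $m_k\le m$, the iteration is well defined, and $\|S-X_k\|\le\eps$ as soon as
\begin{equation}\label{main}
\omega_k\ge(m+1)^{d+1}\Bigl(\frac{c\,n^5\Lambda}{\gamma^3}\Bigr)^{d}(\log r)^{d-1}\log\frac1\eps .
\end{equation}
\end{theorem}

\begin{proof}
We may take $d$ to be the exact depth. Let $K$, $T$ and $\kappa$ be as in Lemmas~\ref{lem:marks} and~\ref{lem:crude}, and put
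\[
L_0=\lceil\log(3/\eps)\rceil,\qquad L_1=\lceil\log(3dTL_0/\eps)\rceil .
\]
Run $\G$ from any phase, and consider three events:
\begin{itemize}
\item[(1)] there is a first descent with at least $TL_0$ arcs;
\item[(2)] there is a first descent with at least $KL_0$ arcs from $R_{\G}$;
\item[(3)] for some $1\le j<TL_0$ and some node $H\ne\G$, the $j$th arc begins a descent that lies in $H$ and has at least $KL_1$ arcs from $R_H$.
\end{itemize}
By the two lemmas, (1) and (2) have probability at most $\eps/3$ each.

For (3), condition on the first $j-1$ arcs. At most $d$ nodes contain the current phase. A walk in such a node $H$ is no more likely under $\G$ than under $H$, because deleting arcs can only raise the jump probabilities of the others. Moreover, no descent is an initial segment of another. So Lemma~\ref{lem:marks}(b) bounds the probability of (3) by $dTL_02^{-L_1}\le\eps/3$.

Suppose that there is a first descent and that none of the three events occurs. Let $H\ne\G$ be a node, and let $h$ be the depth of the part of the hierarchy rooted at $H$. We claim that any segment of the first descent that is a descent in $H$ has order at most $((m+1)KL_1)^h$. Mark its arcs from $R_H$; there are fewer than $KL_1$ of them. An unmarked segment lies in a single child of $H$, since the children are vertex-disjoint. So the claim follows from Lemma~\ref{lem:cut} by induction on $h$. For $h=1$ all arcs are marked, and we take $W=1$.

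One more application at the root shows that the first descent has order at most
\[
\Omega(\eps)=(m+1)^dK^dL_0L_1^{d-1}.
\]
By \eqref{error}, $\|S-X_k\|\le\eps$ whenever $\omega_k\ge\Omega(\eps)$.

Put $\eps_0=(2\kappa)^{-2}$. For $\eps\ge\eps_0$ we have $L_0\le4\log(1/\eps)$ and $L_1=O(\log T)=O(n^2\gamma^{-1}\log r)$. Hence
\begin{equation}\label{Omega}
\Omega(\eps)\le(m+1)^d(c\,n^5\Lambda\gamma^{-3})^d(\log r)^{d-1}\log(1/\eps),
\end{equation}
which proves the theorem in this range.

Let $\eps<\eps_0$, and write $E_t=S-Z_t\ge0$. Subtracting \eqref{step} from $S=D+US^2$ gives
\[
(I-\J_{X_k})E_{t+1}=U(E_{t_k}E_t+E_tE_{t_k}-E_t^2),\qquad t_k\le t<t_{k+1}.
\]
By Lemma~\ref{lem:crude}(b), $\|E_{t+1}\|\le2\kappa\|E_{t_k}\|\,\|E_t\|$. Therefore
\[
2\kappa\|S-X_{k+1}\|\le(2\kappa\|S-X_k\|)^{m_k+1}.
\]
Let $k_0$ be the first index with $\omega_{k_0}\ge\Omega(\eps_0)$, so that $\omega_{k_0}\le(m+1)\Omega(\eps_0)$. Then $2\kappa\|S-X_{k_0}\|\le\eps_0^{1/2}$, and $\|S-X_k\|\le\eps_0^{\omega_k/(2\omega_{k_0})}$ for $k\ge k_0$. The error is thus at most $\eps$ once
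\[
\omega_k\ge2(m+1)\,\Omega(\eps_0)\,\frac{\log(1/\eps)}{\log(1/\eps_0)} .
\]
By \eqref{Omega} at $\eps_0$, this follows from \eqref{main} with a larger $c$.
\end{proof}

Some dependence on $\gamma$ is unavoidable. Take $n=1$, $A=1$ and $C=1+s$ with $s>0$ small. A Newton step maps the error $x$ to $x^2/(2x+s)$, which is at least $x/3$ while $x\ge s$. The next lemma shows that a small relative drift is unlikely on every time scale at once.

In a \emph{$\sigma$-perturbation}, where $0<\sigma\le1$, each rate is multiplied by an independent uniform factor from $[1,1+\sigma]$. The diagonal of $B$ is adjusted to keep $(A+B+C)e=0$. In discrete time, one may then divide \eqref{qme} by two to restore $B+I\ge0$; this changes neither $S$ nor the iterates.

\begin{lemma}\label{lem:smooth}
Let $0<\delta<1$. With probability at least $1-\delta$, a $\sigma$-perturbation has a $27n^4$-hierarchy of depth at most $n$ in which every node has relative drift at least $\gamma=\sigma\delta/(144n^7)$.
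\end{lemma}

\begin{proof}
Divide $[1,1+\sigma]$ into $n$ equal intervals, and condition on the interval that contains each factor. The rates remain independent. Each $q_a$ is uniform on an interval with left endpoint $q_a^0$ and length between $\sigma q_a^0/(2n)$ and $q_a^0/n$. Fix the hierarchy of Lemma~\ref{lem:hier} for the rates $q^0$. It has at most $n^2$ nodes.

For a node $H$, use the notation of Lemma~\ref{lem:tree} and put $\psi=\sum_i\psi_i$. The unnormalized flow $\psi f_a=q_a\psi_{a^-}$ is a polynomial in the rates, of degree at most $n$ and with nonnegative coefficients. From $q^0$ to $q$ it changes by a factor between $1$ and $(1+1/n)^n<3$. So the fixed hierarchy is a $27n^4$-hierarchy for $q$.

Let $H$ be a node that is not flat, and put
\[
\Delta=\psi\mu=\sum_{a\in H}\ell_aq_a\psi_{a^-}.
\]
A tree directed towards $i$ has no arc with tail $i$. Hence $\Delta$ is affine in each rate separately.

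Suppose that $\gamma(H)<\gamma$ at $q$. Differentiate along \eqref{tilt} at $s=0$. Since $|\dot q_a|\le q_a$, we have $|\dot\psi|\le n\psi$. As $\gamma\le1/(2n)$, it follows that
\[
\sum_aq_a|\partial_a\Delta|\ge\dot\Delta=\psi V(\ell)+\dot\psi\mu\ge\tfrac12\psi V(\ell).
\]
So some arc $a$ has $q_a|\partial_a\Delta|\ge\psi V(\ell)/(6n^2)>0$. Since $|\Delta|<\gamma\psi V(\ell)$, this arc satisfies
\begin{equation}\label{near}
|\Delta/\partial_a\Delta|\le6n^2\gamma q_a\le12n^2\gamma q_a^0 .
\end{equation}
But $\Delta/\partial_a\Delta=q_a-z_a$, where $z_a$ and $\partial_a\Delta$ depend only on the other rates. For fixed $H$ and $a$, the event that $\partial_a\Delta\ne0$ and \eqref{near} holds therefore has probability at most $48n^3\gamma/\sigma$. Summing over at most $3n^2$ arcs and $n^2$ nodes gives $\delta$.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:smooth}
Let $\G$ be strongly connected and not flat, with arbitrary rates whose ratios are at most $r$, where $r\ge4$. Let $0<\sigma\le1$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds for the $\sigma$-perturbed equation and its minimal solution $S$. For all $m$, all schedules with $m_k\le m$ and all $0<\eps\le1/2$, the iteration from $X_0=0$ is well defined, and $\|S-X_k\|\le\eps$ as soon as
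\[
\omega_k\ge(m+1)^{n+1}\Bigl(\frac{2n}{\sigma\delta}\Bigr)^{cn}(\log r)^{n-1}\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
The ratios of the perturbed rates are at most $2r$. Apply Theorem~\ref{thm:det} to the hierarchy of Lemma~\ref{lem:smooth}.
\end{proof}

For $m_k=m$ this gives \eqref{headline}. It also shows that $2n+1$ factorizations suffice, however large $r$ is, if each is used for $\lceil(2n/(\sigma\delta))^c\log(r/\eps)\rceil$ solves.

\subsection{Sharpness}

Let $n\ge2$ and $r\ge(8n)^2$. Put $b=(r/(8n))^{1/(n-1)}$ and $b_j=b^{j-1}$. The \emph{star} is the QBD with these arcs:
\begin{itemize}
\item a loop of label $1$ and rate $1$ at every phase;
\item a loop of label $-1$ and rate $8n$ at phase $1$;
\item arcs $1\to j$ and $j\to1$ of label $0$ and rate $1/b_j$, for $2\le j\le n$.
\end{itemize}
Its largest ratio of rates is $r$.

\begin{theorem}\label{thm:lower}
Multiply the rates of the star by arbitrary factors from $[1,2]$. The resulting QBD is positive recurrent. For every schedule with $m_k\le m$ and every $0<\eps\le10^{-3}$, the inequality $\|S-X_k\|\le\eps$ implies
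\[
\omega_k\ge\frac{(\log r)^{n-1}\log(1/\eps)}{(m+1)^{n-1}\bigl(2n\log(30000n)\bigr)^{n}} .
\]
\end{theorem}

\begin{proof}
We have $\pi_j\le2\pi_1$, so the drift is at most $4n\pi_1-8n\pi_1<0$. Hence there is almost surely a first descent, and it ends in phase $1$. Let $x_t$ be the probability, from phase $1$, that its rank is at least $t$.

Start in a phase $j\ge2$, and let $N$ be the number of loops traversed before moving to phase $1$. Then $N\ge2\lceil b_j\rceil-1$ with probability at least $(1+2/b_j)^{-3b_j}\ge\exp(-6)$. Given $N$, the word of the first descent is $\mathsf u^Nw_0\cdots w_N$. The $w_i$ are disjoint subtrees, and they are independent copies of the tree from phase $1$. Among $\lceil b_j\rceil$ of them, one has rank at least $t$ with probability at least $\frac12\min(1,b_jx_t)$. In particular, with $p_k=x_{t_k+1}$, formula \eqref{error} gives
\begin{equation}\label{errlow}
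\|S-X_k\|\ge\tfrac12\exp(-6)\min(1,b_np_k).
\end{equation}

A tree with disjoint subtrees of ranks at least $s$ and $t$ has rank at least $s\oplus t$, by monotonicity at their lowest common ancestor. The total rate out of phase $1$ is at most $18n$, so the first arc leads to $j$ with probability at least $1/(18nb_j)$. Using two groups of $\lceil b_j\rceil$ subtrees, we obtain
\[
b_jx_{s\oplus t}\ge\alpha\min(1,b_jx_s)\min(1,b_jx_t),\qquad \alpha=\frac1{30000n}\le\frac{\exp(-6)}{72n}.
\]
This also holds for $j=1$. Indeed, with probability at least $1/(18n)$ the first arc is the upward loop, and two independent trees follow it.

Thus $z_t=\alpha\min(1,b_jx_t)$ satisfies $z_{s\oplus t}\ge z_sz_t$. For $1\le i\le m_k$ we have $(t_k+i)\oplus(t_k+1)=t_k+i+1$. Hence $z_{t_{k+1}+1}\ge z_{t_k+1}^{\,m_k+1}$, and for every $j$,
\begin{equation}\label{decay}
b_jp_{l}\ge1\quad\Longrightarrow\quad\alpha\min(1,b_jp_k)\ge\alpha^{\omega_k/\omega_l}\quad\text{for all }k\ge l .
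\end{equation}

Put $\lambda=\log b/\log(1/\alpha)$ and $k_1=0$. Let $k_{j+1}$ be the largest $k$ with $\omega_k/\omega_{k_j}\le\max(1,\lambda)$. We claim that $b_jp_{k_j}\ge1$ for $1\le j\le n$. This is true for $j=1$. If $\lambda<1$, the induction step is immediate, since $k_{j+1}=k_j$. If $\lambda\ge1$, then \eqref{decay} gives $b_jp_{k_{j+1}}\ge\alpha^\lambda=1/b$, as required. By maximality of the $k_j$,
\[
\omega_{k_n}\ge\bigl(\lambda/(m+1)\bigr)^{n-1}.
\]

For $k\le k_n$, the right side of \eqref{errlow} exceeds $10^{-3}$. For $k>k_n$, it is at least $\alpha^{\omega_k/\omega_{k_n}}$ by \eqref{decay}. So an error of at most $\eps$ forces $\omega_k\ge\omega_{k_n}\log(1/\eps)/\log(1/\alpha)$. It remains to use $\log b\ge(\log r)/(2n)$.
\end{proof}

The two bounds settle the choice of schedule, to leading order, for the worst smoothed problems. Suppose that a solve costs $1$ and a factorization costs $F\ge0$. Let $m_*$ minimize $(F+m)/\log(m+1)$ over the positive integers, and let $\chi$ be the minimum. This is the classical choice based on local convergence \cite{Bre}.

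\begin{corollary}
Fix $n\ge2$, $F$, $\sigma$ and $\delta$. For $r\ge(8n)^2$ and $\eps\le10^{-3}$, put $\Xi=(n-1)\log\log r+\log\log(1/\eps)$. On the event of Theorem~\ref{thm:smooth}, the schedule $m_k=m_*$ reaches accuracy $\eps$ at a cost of at most $\chi\Xi+O(1)$. On every perturbation of the star as in Theorem~\ref{thm:lower}, every schedule costs at least $\chi\Xi-O(\log\Xi)$.
\end{corollary}

\begin{proof}
The first statement is \eqref{headline}. For the second, note that $\sum_{j<k}(F+m_j)\ge\chi\log\omega_k$. A schedule of cost below $\chi\Xi$ uses only values $m_j\le\chi\Xi$. Theorem~\ref{thm:lower} then gives $\log\omega_k\ge\Xi-O(\log\Xi)$.
\end{proof}

\section{Examples}

We compare the method with the reduction methods by exact estimates. Put $\Phi(X)=(I-UX)^{-1}D$. After $k$ steps, cyclic reduction returns the iterate $\Phi^h(0)$ with $h=2^k$, and logarithmic reduction returns it with $h=2^{k+1}-1$ \cite{LR,BLM}. This matrix is the sum over the descents that stay below level $h$. For a positive recurrent QBD, its error is therefore the largest probability of reaching level $h$ before level $-1$.

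\begin{example}
Consider any perturbation of the star as in Theorem~\ref{thm:lower}. From phase $n$, the process first climbs at least $b_n=r/(8n)$ levels with probability at least $\exp(-6)>10^{-3}$. So both reduction methods need at least $\log(r/(16n))$ steps for accuracy $10^{-3}$. Under a $\sigma$-perturbation with $n$, $\sigma$ and $\delta$ fixed, Newton's method needs $(n-1)\log\log r+O(1)$ steps, with probability at least $1-\delta$.
\end{example}

\begin{example}\label{ex:slow}
Slowly modulated queues need no perturbation. Partition the phases into at least two regimes, each a subchain with fixed rates and nonzero drift. Let the rates between regimes be fixed multiples of a small parameter $\eta$. Assume that $\G$ is strongly connected and that its drift has a nonzero limit as $\eta\to0$.

Take the regimes as the children of $\G$, with no further nodes. In Lemma~\ref{lem:tree} all $\psi_i$ have the same order in $\eta$, namely one less than the number of regimes. So $\pi$ has a positive limit. It follows that $\beta(\G)$ is at least a constant times $\eta$, while the flow between regimes is $O(\eta)$. Also $\gamma(\G)\ge|\mu|/\sum_af_a$ stays away from zero. Theorem~\ref{thm:det} thus applies with $d=2$ and with $\Lambda$, $\gamma$ independent of $\eta$. Newton's method needs at most
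\begin{equation}\label{twoscale}
\log\log(1/\eta)+\log\log(1/\eps)+O(1)
\end{equation}
steps, where the constant depends on the model but not on $\eta$ or $\eps$.

Suppose also that the limiting drift is negative and that one regime is overloaded, with drift $\mu_1>0$. Run that regime alone from a suitable phase. By the law of large numbers, with probability bounded away from zero it avoids level $-1$ and passes level $1/\eta$ by time $2/(\mu_1\eta)$. Given this path, the probability that no change of regime occurs by that time is bounded away from zero too. Hence both reduction methods need $\log(1/\eta)-O(1)$ steps, even for a sufficiently small fixed accuracy.
\end{example}

\begin{example}
The shift of \cite{HMR} does not close the gap. For a probability vector $u$, it applies cyclic reduction to $A$, $B+Aeu^T$ and $C(I-eu^T)$, and adds $eu^T$ to the result. Assume that there is no breakdown and that $\|U\|<1$, as in the model below. Then $\Phi$ preserves stochastic matrices, and for stochastic $X$ the shifted map sends $X-eu^T$ to $\Phi(X)-eu^T$. So $k$ steps return $\Phi^h(eu^T)$ with $h=2^k$. This is the first passage matrix of a modified process, which on reaching level $h$ is put back at level $h-1$ in a phase drawn from $u$.

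Take four phases on the path $2-1-3-4$, with arcs of label $0$ and rate $\eta\le1/4$ in both directions between neighbours. Phases $2$ and $4$ have upward loops of rate $1$. Phases $1$ and $3$ have downward loops of rate $100$. This is a positive recurrent case of Example~\ref{ex:slow}, so \eqref{twoscale} holds.

Start in phase $2$, and stop on reaching level $-1$ or phase $3$. The level plus $\eta^{-1}\mathbf 1\{\text{phase}=2\}$ has drift $0$ in phase $2$ and drift $-99$ in phase $1$. So the expected time in phase $1$ is at most $(1+1/\eta)/99$, and phase $3$ is reached with probability at most $2/99$. Thus $S_{23}=S_{41}\le2/99$.

Let $h\le1/\eta$. From phase $2$ or $4$, level $h$ is reached with probability at least $(1+\eta)^{-1/\eta}\ge\exp(-1)$. After that, the modified process ends in phase $1$ or $3$, with a law that does not depend on the start. So the $(2,3)$ or the $(4,1)$ entry of $\Phi^h(eu^T)$ is at least $\exp(-1)/2$, and the error exceeds $0.1$. For every $u$, shifted cyclic reduction therefore needs more than $\log(1/\eta)$ steps for accuracy $0.1$.
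\end{example}

\section{Conclusions}

For an irreducible QBD whose level is not determined by its phase, a small random relative perturbation of the rates makes the iteration count of the Newton-Shamanskii method doubly logarithmic in the stiffness, with high probability. We have determined the leading terms of this count exactly, for every fixed number of solves per factorization. Logarithmic and cyclic reduction can need exponentially more steps on the same problems.

The smoothed bound concerns the perturbed equation; for given rates, Theorem~\ref{thm:det} applies instead. We do not claim that the term $n\log(2n/(\sigma\delta))$ is sharp. We have not analysed rounding errors or measured the stiffness at which the smaller iteration count outweighs the higher cost of a step.

\end{document}
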